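# The Exact Lag of Iterate Averaging with an Unknown Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the iterates of stochastic gradient descent suppresses noise, but the average trails behind the optimizer. In the Ornstein–Uhlenbeck model of training, Block and Zhang showed that a bias correction removes this lag: their estimator has mean squared error $\sigma^2\operatorname{Tr}(A^{-2})/T$ from every initialization. The correction uses the Hessian $A$. We remove this hypothesis and determine what its removal costs. We define an explicit *lag matrix* $L$ and show that, once the horizon $T$ exceeds the lag by a constant factor, the local minimax risk is
$$(1+o(1))\,\sigma^2\operatorname{Tr}\big(A^{-2}(TI-L)^{-1}\big).$$
The error term is uniform in the dimension and the initialization. The lower bound covers all estimators, and a single estimator attains it given only crude bounds on the spectrum of $A$. The lag never exceeds $2\operatorname{Tr}(A^{-1})$, however far from the minimizer training begins.

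## 1 Introduction

Iterate averaging is a standard way to stabilize stochastic optimization [1, 2]. Its drawback is that early iterates pull the average toward the initialization. Block and Zhang [3] studied this effect by treating the minimizer $\mu$ as a parameter to be estimated from one trajectory of
$$d\theta_t=A(\mu-\theta_t)\,dt+\sigma\,dW_t,\qquad 0\le t\le T. \tag{1}$$
Here $\sigma^2$ absorbs their learning rate. Their main theorem [3, Theorem 2] states that the maximum likelihood estimator
$$\frac1T\int_0^T\theta_t\,dt+\frac{A^{-1}}{T}(\theta_T-\theta_0)$$
has risk exactly $v/T$, where $v=\sigma^2\operatorname{Tr}(A^{-2})$. This matches the Cramér–Rao bound and does not depend on $\theta_0$.

The Hessian is rarely available, so their practical method, BEMA, replaces it by a scalar. Their guarantee for a surrogate $\widetilde A$ contains the term $\|\widetilde A^{-1}-A^{-1}\|_{\rm op}^2\|\theta_0-\mu\|^2/T^2$ [3, Theorem 5], and the dependence on the initialization returns. This raises a question:

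> *How much of the lag can be removed when the Hessian must be learned from the same trajectory?*

We answer it with a sharp leading constant, instance by instance. **Not knowing the Hessian amounts to losing part of the horizon.** The amount lost depends on the direction. It is described by a matrix $L$ and is bounded by a scalar $\tau_\star\le2\operatorname{Tr}(A^{-1})$. We prove three results.

- No estimator improves on $\sigma^2\operatorname{Tr}(A^{-2}(TI-L)^{-1})$ to leading order, even if it is told $A$ to within $1/T$ in Frobenius norm (Theorem 1).
- An average with signed weights learned from the trajectory has risk essentially at most $v/(T-\tau_\star)$ (Theorem 2). In particular, **a guarantee that is uniform in $\theta_0$ does not require the Hessian.**
- A correction that uses the symmetry of $A$ attains the lower bound in every dimension (Theorem 3).

Section 2 defines the lag and Section 3 states the results. Sections 4 and 5 discuss computation and earlier work. The proofs are in Appendix A.

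## 2 Mathematical Preliminaries

An *instance* of (1) is a pair $(A,\mu)$ with $\mu\in\mathbb R^d$ and $A$ symmetric positive definite. The initialization $\theta_0$ is deterministic. Our estimators see the trajectory, the noise level $\sigma$, and numbers $\lambda,\Lambda$ such that
$$\lambda I\preceq A\preceq\Lambda I,\qquad \lambda T\ge2 .$$

The lag is determined by the noiseless transient. Put
$$y_t=e^{-At}(\theta_0-\mu),\qquad z=\int_0^\infty y_t\,dt,\qquad G=\int_0^\infty y_ty_t^\top dt .$$
Integrating the derivative of $y_ty_t^\top$ gives $AG+GA=y_0y_0^\top$. Since $z=A^{-1}y_0$,
$$A^{-1}G+GA^{-1}=zz^\top. \tag{2}$$
For $s>0$ define
$$\tau(s)=z^\top(G+s)^{-1}z=2\operatorname{Tr}\big(A^{-1}G(G+s)^{-1}\big), \tag{3}$$
where the second equality follows from (2). Informally, each direction in which the transient has energy above $s$ contributes twice its relaxation time.

Let $G=\sum_{i=1}^dg_ie_ie_i^\top$ be a spectral decomposition. The *lag*, the *lag matrix*, and the resulting risk are
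$$\tau_\star=\tau(v),\qquad L=\sum_{i=1}^d\tau(g_i+v)\,e_ie_i^\top,\qquad \mathcal R=\sigma^2\operatorname{Tr}\big(A^{-2}(T-L)^{-1}\big).$$
The last is used only when $\tau_\star<T$. None of these depends on $\lambda$ or $\Lambda$. Relative errors will be measured by
$$\delta=\left(\frac{\log(\Lambda T)}{\lambda T}\right)^{1/4}.$$

**Notation.** A scalar added to a matrix stands for that multiple of $I$. We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the $L^2$ norm of a function of time. Matrices carry the Frobenius inner product, with norm $\|\cdot\|_F$. For a random vector, $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$.

## 3 Optimal Stabilization without the Hessian

We start with the size of the lag.

**Proposition 1.** *(a) For $0<s\le s'$,*
$$s\|(G+s)^{-1}z\|^2\le\frac1{2\lambda},\qquad 0\le\tau(s)-\tau(s')\le\frac{\log(s'/s)}{2\lambda}.$$
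*(b) We have $0\preceq L\preceq\tau_\star I$. Moreover, with the sum taken over distinct eigenvalues,*
$$\tau_\star\le\min\Big\{\sum_{a\in\operatorname{spec}(A)}\frac2a,\ \ \frac1\lambda+\frac1{2\lambda}\log_+\frac{\|\theta_0-\mu\|^2}{\lambda v}\Big\}.$$

The second bound in (b) is the usual burn-in time of tail averaging, which diverges with the initial distance. The first bound does not involve the initialization.

Our lower bound is local. Given $(A,\mu)$, let $\mathcal N$ be the set of instances $(A',\mu')$ satisfying
$$\|A'-A\|_F\le\frac1T,\qquad \|A'(\mu'-\mu)\|^2\le\frac{\sigma^2d}{\delta T},\qquad |\tau_\star'-\tau_\star|+\|L'-L\|\le\delta T .$$
The last condition prevents an adversary from passing to an instance with a larger lag.

**Theorem 1.** *For every $c\in(0,1)$ there are $C,\delta_0>0$, depending only on $c$, with the following property. If $\tau_\star\le(1-c)T$ and $\delta\le\delta_0$, then every estimator $\widehat m$ satisfies*
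$$\sup_{(A',\mu')\in\mathcal N}\mathbb E_{A',\mu'}\|\widehat m-\mu'\|^2\ge(1-C\delta)\,\mathcal R .$$

The estimator here may be biased or nonlinear, and may depend on the center $(A,\mu)$.

We turn to upper bounds. Suppose that $\lambda<\Lambda$. An average against a fixed signed measure $w$ of mass one cannot have risk bounded over all instances. Indeed, its bias factor $a\mapsto\int_0^T e^{-at}w(dt)$ is entire and equals one at zero, so it cannot vanish on $[\lambda,\Lambda]$. We therefore learn the weights. Set
$$\Delta=\frac{8\log(\Lambda T)}{\lambda},\qquad \rho=\sigma^2dT^2(\Lambda T)^8 .$$
Let $\widehat w$ minimize
$$J(w)=\|w\|^2+\frac1\rho\Big\|\int_0^{T-\Delta}w(t)(\theta_t-\theta_{t+\Delta})\,dt\Big\|^2 \tag{4}$$
over $w\in L^2[0,T-\Delta]$ with $\int w=1$, and define
$$\widetilde\mu=\int_0^{T-\Delta}\widehat w(t)\,\theta_{t+\Delta}\,dt .$$
Program (4) is a variant of regularized nonlinear acceleration [4, 5]. The large value of $\rho$ makes the weights insensitive to noise. It also leaves some bias, which is damped by applying the weights $\Delta$ time units later.

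**Theorem 2.** *Whenever $T>\tau_\star+\Delta$,*
$$\mathbb E\|\widetilde\mu-\mu\|^2\le\Big(1+\frac2{(\Lambda T)^3}\Big)^2\,\frac{\sigma^2\operatorname{Tr}(A^{-2})}{T-\tau_\star-\Delta}.$$

By Proposition 1, the risk is at most $(1+o(1))v/T$, uniformly in $\theta_0$, as soon as $T\gg\operatorname{Tr}(A^{-1})+\Delta$. If $A$ has $k$ distinct eigenvalues, then $\lambda T\gg k+\log(\Lambda T)$ suffices in any dimension.

Theorem 2 charges the lag $\tau_\star$ to every direction. The directions in which the transient is largest can do better, because the trajectory determines the corresponding columns of $A$ accurately, and symmetry then supplies the rows. To exploit this, put $\widehat y_t=\theta_t-\widetilde\mu$ and
$$\widehat z=\int_0^T\widehat y_t\,dt,\qquad \widehat G=\int_0^T\widehat y_t\widehat y_t^\top dt,\qquad \widehat F=\int_0^Td\theta_t\,\theta_t^\top-(\theta_T-\theta_0)\widetilde\mu^\top,$$
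where the last integral is an Itô integral. Let $\widehat{\mathcal H}(X)=\widehat GX+X\widehat G+\rho X$. Define matrices $\widehat L,\widehat B$ and a vector $\widehat q$ by
$$\widehat Lb=\widehat{\mathcal H}^{-1}(b\widehat z^\top)\widehat z\quad(b\in\mathbb R^d),\qquad \widehat B=\widehat{\mathcal H}^{-1}(\widehat z\widehat z^\top),$$
$$\widehat q=\widehat{\mathcal H}^{-1}(\widehat G\widehat F-\widehat F^\top\widehat G)(\widehat G+\rho)^{-1}\widehat z .$$
The dominant part of $\widehat F$ is $-A\widehat G$, and it cancels exactly in $\widehat q$. What remains is noise that is correlated with the error of $\widetilde\mu$. Our final estimator is
$$\widehat\mu=\widetilde\mu+\Pi\big(\widehat B(T-\widehat L)^{-1}\widehat q\big), \tag{5}$$
where $\Pi$ projects onto the centered ball of radius $\sigma\sqrt{dT}$. The correction is set to zero if $T-\widehat L$ is singular.

**Theorem 3.** *For every $c\in(0,1)$ there are $C,\delta_0>0$, depending only on $c$, with the following property. If $\tau_\star\le(1-c)T$ and $\delta\le\delta_0$, there is a random vector $Z\sim N\big(0,\sigma^2A^{-1}(T-L)^{-1}A^{-1}\big)$ such that $\|\widehat\mu-\mu-Z\|_{\mathbb E}\le C\delta\sqrt{\mathcal R}$. Moreover,*
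$$\Big|\mathbb E\|\widehat\mu-\mu\|^2-\mathcal R\Big|\le C\delta\mathcal R,\qquad \Big|\inf_{\widehat m}\sup_{(A',\mu')\in\mathcal N}\mathbb E_{A',\mu'}\|\widehat m-\mu'\|^2-\mathcal R\Big|\le C\delta\mathcal R .$$

With $A$ known, the error of the maximum likelihood estimator is Gaussian with covariance $\sigma^2A^{-2}/T$ [3]. Theorem 3 extends this description to unknown $A$, with $T-L$ in place of $T$.

**Example.** Let $A$ be diagonal with distinct entries $a_1,\dots,a_d$. Let the coordinates $x_i$ of $\theta_0-\mu$ satisfy $x_d\to\infty$ and $x_i/x_{i+1}\to\infty$. Then $g_i\asymp x_i^2$ and the $e_i$ tend to the coordinate vectors. By (3), the eigenvalues of $L$ tend to $1/a_i+\sum_{j<i}2/a_j$.

Now take all $a_i$ close to $a$, with $d$ large and $2d=\gamma aT$ for some $\gamma\in(0,1)$. To leading order, the risks in units of $v/T$ are as follows.

| Known Hessian | Unknown Hessian, optimal | Bound of Theorem 2 |
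|:-:|:-:|:-:|
| $1$ | $\frac1\gamma\log\frac1{1-\gamma}$ | $\frac1{1-\gamma}$ |

Thus both the cost of not knowing $A$ and the dependence of the lag on direction affect the leading constant.

## 4 Practical Considerations

The weights require one ridge regression. With $r_t=\theta_t-\theta_{t+\Delta}$, they are proportional to $1-r_t^\top(\int rr^\top+\rho)^{-1}\int r$. Neither estimator makes extra gradient queries. Both need second moments of the trajectory, so they use more memory than BEMA.

In very high dimension the correction (5) can be omitted. If $\tau_\star\le(1-c)T$, Proposition 1 gives $\tau_\star-\tau(g_i+v)\le2Tg_i/(g_i+v)$. Summing and using (3) yields $\operatorname{Tr}(\tau_\star I-L)\le\Lambda T^2$. Hence $\widetilde\mu$ is already asymptotically optimal when $\delta\to0$, $d\gg\Lambda T$, and $\Lambda/\lambda$ is bounded.

Theorem 2 also holds for noise $\Sigma\,dW_t$ with $\Sigma$ symmetric positive definite. Its proof is unchanged after replacing $\sigma^2d$ by $\operatorname{Tr}(\Sigma^2)$ and $v$ by $\operatorname{Tr}(A^{-1}\Sigma^2A^{-1})$.

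## 5 Related Work

**Iterate averaging.** Our model and benchmark come from [3]. Averaging is asymptotically efficient for a fixed instance [1, 2, 6], a limit in which $\tau_\star/T\to0$. Tail averaging limits the bias by discarding early iterates; see [7] and the recent sharp analysis [8]. Shen and Li [9] show that, among convex averages, choosing weights from the trajectory does not improve the worst-case objective gap. Our weights are signed, and our lower bound is not restricted to averages. Jiang and Pananjady [10] obtain instance optimality up to logarithmic factors for a broader class of objectives, and Au and Block [11] adapt training to an averaged output. Both change the optimizer, while we take the trajectory as given.

**Extrapolation.** The closest algorithmic work is by Scieur, d'Aspremont and Bach [4, 5], building on Anderson acceleration. The regularized program, and the strategy of comparing its solution with the noiseless weights, are theirs. Their stochastic stability bound grows with the initial distance. Lemma 5 below has no such factor, which allows a sharp constant uniformly in $\theta_0$.

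**Estimation for diffusions.** Drift estimation over long horizons is classical [12], and (5) is in the spirit of Le Cam's one-step estimator. Our lower bound uses the van Trees argument [13]. To evaluate the lag we use an identity of Mutný, Dereziński and Krause [14], which writes a ridge inverse as an average over a determinantal point process [15]. It reduces the problem to classical arguments about sums of exponentials [16].

## 6 Discussion

The lag matrix measures how much of a training run is spent learning curvature. It is negligible when the transient excites few distinct eigenvalues, and it can be a constant fraction of the horizon when many are excited.

Several questions remain. We do not determine the risk when $\tau_\star$ is close to or larger than $T$, and we have not optimized the exponent in $\delta$. Theorems 1 and 3 use isotropic noise. All results concern the continuous-time quadratic model, and we make no empirical claim about language models. It would be useful to know whether $\mathcal R$ can be attained while storing only a few parameter vectors.

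## References

1. D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.
2. B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
3. A. Block and C. Zhang. EMA without the lag: Bias-corrected iterate averaging schemes. arXiv:2508.00180, 2025.
4. D. Scieur, A. d'Aspremont and F. Bach. Regularized nonlinear acceleration. arXiv:1606.04133, 2016.
5. D. Scieur, A. d'Aspremont and F. Bach. Nonlinear acceleration of stochastic algorithms. arXiv:1706.07270, 2017.
6. J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
7. P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Parallelizing stochastic gradient descent for least squares regression. *JMLR*, 2018.
8. Q. Zhao, X. Li and Q. Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.
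9. J. Shen and X. Li. Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.
10. L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
11. K. C. Au and A. Block. Training for the model you return: Improving optimization for iterate-averaged language models. arXiv:2606.25086, 2026.
12. Y. Kutoyants. *Statistical Inference for Ergodic Diffusion Processes*. Springer, 2004.
13. R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
14. M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. arXiv:1910.11561, 2019.
15. A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.
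16. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

## Appendix A: Supporting Results and Proofs

We first establish properties of the lag, then prove the lower bound, and then analyze the two estimators.

Replacing $\theta_t$ by $\theta_{tT}/(\sigma\sqrt T)$, we may assume that $T=\sigma=1$. Then
$$2\le\lambda\le\Lambda,\qquad \frac d{\Lambda^2}\le v\le\frac d{\lambda^2},\qquad \rho=d\Lambda^8,\qquad \delta^4=\frac{\log\Lambda}\lambda,\qquad \Delta=8\delta^4 .$$
For $u\in\mathbb R^d$ write $f_u(t)=\langle u,y_t\rangle$.

### A.1 Technical Preliminaries

We have $\theta_t=\mu+y_t+\xi_t$, where $\xi_t=\int_0^te^{-A(t-r)}dW_r$. Let $\Xi=\|\xi\|_{L^2[0,1]}$. For deterministic $w\in L^2[0,1]$,
$$\mathbb E\Big\|\int w\xi\Big\|^2\le v\|w\|^2,\qquad \mathbb E\,\Xi^2\le\frac d{2\lambda},\qquad \mathbb E\,\Xi^4\le3(\mathbb E\,\Xi^2)^2. \tag{6}$$
For the first bound, consider an eigenvector of $A$ with eigenvalue $a$. The corresponding component of $\int w\xi$ is the Wiener integral of $r\mapsto\int_r^1w(t)e^{-a(t-r)}dt$, whose norm is at most $\|w\|/a$ by Young's inequality. The second bound follows from the Itô isometry. The third holds for every centered Gaussian element of a Hilbert space.

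Write $y_0=\sum_{j=1}^nx_j\phi_j$, where $x_j\ne0$ and the $\phi_j$ are unit eigenvectors of $A$ with distinct eigenvalues $a_j$. The transient stays in the span of the $\phi_j$.

**Proof of Proposition 1.** Let $u=(G+s)^{-1}z$ and $Q=s(G+s)^{-1}$, so that $GQ=s(I-Q)$. Multiplying (2) by $Q$ on both sides gives
$$s\,uu^\top=QA^{-1}(I-Q)+(I-Q)A^{-1}Q=\tfrac12A^{-1}-\tfrac12(I-2Q)A^{-1}(I-2Q)\preceq\tfrac12A^{-1}.$$
This proves the first claim of (a). The second follows because $\tau'(s)=-\|u\|^2$.

Monotonicity of $\tau$ gives $0\preceq L\preceq\tau_\star I$. The matrix $G(G+v)^{-1}$ is dominated by the projection onto the span of the $\phi_j$, so (3) gives $\tau_\star\le\sum_j2/a_j$. Finally, for $s'=\max\{v,\|y_0\|^2/\lambda\}$ we have $\tau(s')\le\|z\|^2/s'\le1/\lambda$. Part (a) then gives the remaining bound. ∎

The next two lemmas use the following facts. Let $P$ be an $n\times n$ positive definite matrix and let $s>0$. Draw $S\subseteq\{1,\dots,n\}$ with probability $\det(P_S/s)/\det(I+P/s)$, where $P_S$ is the principal submatrix. Let $P_S^+$ be its inverse padded with zeros. Then, for every fixed set $S_0$,
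$$\mathbb P(S\supseteq S_0)=\det K_{S_0}\quad\text{with }K=P(P+s)^{-1},\qquad \mathbb E P_S^+=(P+s)^{-1}. \tag{7}$$
The first identity is [15, Theorem 2.2]. The second [14] follows by differentiating $\det(I+P/s)=\sum_S\det(P_S/s)$ in $P$.

In both proofs we work in the basis $(\phi_j)$ and write $\mathcal E_S=\operatorname{span}\{e^{-a_jt}:j\in S\}$.

**Lemma 1.** *If $t_0>\tau(s)$, there is $w\in L^2[0,t_0]$ with $\int w=1$ and*
$$\|w\|^2+\frac1s\Big\|\int wy\Big\|^2\le\frac1{t_0-\tau(s)}.$$

*Proof.* Let $P=\int_0^{t_0}yy^\top$, $m=\int_0^{t_0}y$, $u=(P+s)^{-1}m$, and $D=t_0-m^\top u$. If $D>0$, then $w=(1-f_u)/D$ satisfies $\int w=1$ and $\int wy=su/D$, and the left side of the claim equals $1/D$. It therefore suffices to show that $m^\top u\le\tau(s)$.

Fix $S$ with $|S|=k\ge1$, and let $p$ be the projection of the constant $1$ onto $\mathcal E_S$ in $L^2[0,t_0]$. Then $m^\top P_S^+m=\int_0^{t_0}(2p-p^2)$. The space $\mathcal E_S$ is a Chebyshev space: its nonzero elements have at most $k-1$ real zeros [16, Chapter 3]. Being orthogonal to it, $1-p$ changes sign at least $k$ times in $(0,t_0)$.

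By Rolle's theorem, $p'\in\mathcal E_S\setminus\{0\}$ has $k-1$ zeros before the last sign change, and so it has no others. From that point on, $p$ decreases from $1$ to $0$. Hence $2p-p^2\ge0$ on $[t_0,\infty)$, and
$$m^\top P_S^+m\le\max_{f\in\mathcal E_S}\int_0^\infty(2f-f^2)=z^\top G_S^+z=\sum_{j\in S}\frac2{a_j}.$$
The last equality uses the principal submatrix of (2). Averaging by (7) gives $m^\top u\le2\operatorname{Tr}(A^{-1}P(P+s)^{-1})$. This is at most $\tau(s)$, since $P\preceq G$ and $P(P+s)^{-1}=I-s(P+s)^{-1}$. ∎

**Lemma 2.** *For $s>0$, $0<\gamma<\lambda$ and $u\in\mathbb R^d$,*
$$\int_0^\infty e^{2\gamma t}f_u(t)^2dt\le\exp\Big(\frac{2\gamma\,\tau(s)}{(1-\gamma/\lambda)^2}\Big)\,u^\top(G+s)u .$$

*Proof.* A function $f\in\mathcal E_S$ has Laplace transform $\Phi(p)=U(p)/\prod_{j\in S}(a_j+p)$, where $\deg U<|S|$. Let $\widetilde f\in\mathcal E_S$ have transform $\widetilde\Phi(p)=U(-p)/\prod_{j\in S}(a_j+p)$. Then $\|\widetilde f\|=\|f\|$, and
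$$\Phi(p)=\Theta_S(p)\widetilde\Phi(-p),\qquad \Theta_S(p)=\prod_{j\in S}\frac{a_j-p}{a_j+p}.$$
On the line $\operatorname{Re}p=-\gamma$ we have $|\Theta_S(p)|\le\Theta_S(-\gamma)$. Plancherel's theorem gives
$$\int e^{2\gamma t}f^2\le\Theta_S(-\gamma)^2\int e^{-2\gamma t}\widetilde f^{\,2}\le\Theta_S(-\gamma)^2\|f\|^2 .$$
With $Y=\int_0^\infty e^{2\gamma t}yy^\top$ and $c_j=4a_j\gamma/(a_j-\gamma)^2$, this says that $\|Y^{1/2}G_S^+Y^{1/2}\|\le\prod_{j\in S}(1+c_j)$. Apply (7) with $P=G$, followed by Hadamard's inequality:
$$\|Y^{1/2}(G+s)^{-1}Y^{1/2}\|\le\mathbb E\prod_{j\in S}(1+c_j)=\sum_{S_0}\det K_{S_0}\prod_{j\in S_0}c_j\le\exp\Big(\sum_jc_jK_{jj}\Big).$$
Since $\sum_j2K_{jj}/a_j=\tau(s)$, the exponent is at most $2\gamma\tau(s)/(1-\gamma/\lambda)^2$. ∎

In the rest of this subsection, and in A.2 and A.4, we assume that $\tau_\star\le1-c$ and that $\delta$ is small enough in terms of $c$. Constants $C$ depend only on $c$. Note that $\Lambda^{-1}\le\lambda^{-1}\le C\delta^4$.

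Coordinates now refer to the eigenbasis $(e_i)$ of $G$. We write $y^i,W^i$ for the coordinates of $y,W$. Set $g_0=0$, and for $0\le i\le d$ put
$$u_i=(G+g_i+\rho)^{-1}z,\qquad f_i=f_{u_i},\qquad \ell_i=\tau(g_i+\rho).$$
Thus $\ell_i\le\ell_0\le1-c$. Let $H=G+\rho/2$ and $\mathcal H(X)=HX+XH$, so that
$$e_i^\top\mathcal H^{-1}(X)=e_i^\top X(G+g_i+\rho)^{-1}. \tag{8}$$
Define $L_\rho=\sum_{i\ge1}\ell_ie_ie_i^\top$ and $B=\mathcal H^{-1}(zz^\top)$. By (8),
$$L_\rho b=\mathcal H^{-1}(bz^\top)z,\qquad Bb=\mathcal H^{-1}(zb^\top)z. \tag{9}$$
Since $1\le\rho/v\le\Lambda^{10}$, Proposition 1(a) gives
$$|\tau_\star-\ell_0|\le5\delta^4,\qquad \|L-L_\rho\|\le5\delta^4. \tag{10}$$

**Lemma 3.** *The following hold.*

*(a) $\|f_u\|_{L^2[1,\infty)}+\|f_u\|_{L^1[1,\infty)}\le\Lambda^{-4}\sqrt{u^\top Hu}$ for every $u$.*

*(b) For $0\le i\le d$, we have $\int_0^\infty f_i=\ell_i$, $\|f_i\|^2\le\ell_i$, and $\|f_i-\mathbf 1_{[0,\ell_i]}\|\le C\delta$.*

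*(c) $\int_0^\infty\|\sum_{i\ge1}b_iy_t^iu_i\|^2dt\le\|b\|^2/(2\lambda)$ for every $b$.*

*(d) $0\preceq B\preceq A^{-1}$, and $\|(A^{-1}-B)e_i\|\le\|A^{-1}e_i\|/(1+g_i/\rho)$.*

*Proof.* (a) Use Lemma 2 with $s=\rho$ and $\gamma=c\lambda/4$. Then $\ell_0/(1-\gamma/\lambda)^2\le1-c/2$. Both norms are thus at most $Ce^{-c^2\lambda/8}\sqrt{u^\top Hu}$, the second by Cauchy–Schwarz. The claim follows from $e^{-c^2\lambda/8}=\Lambda^{-c^2/(8\delta^4)}$.

(b) The first two claims follow from $u_i^\top z=u_i^\top(G+g_i+\rho)u_i=\ell_i$. For the third, use Lemma 2 with $s=g_i+\rho$ and $\gamma=\delta^2\lambda\ge1$. Put $t_i=\ell_i/(1-\delta^2)^2+\delta^2$. Cauchy–Schwarz gives $\int_{t_i}^\infty|f_i|\le e^{-\gamma\delta^2}=1/\Lambda$. Therefore
$$\|f_i-\mathbf 1_{[0,t_i]}\|^2\le t_i-\ell_i+2/\Lambda\le C\delta^2 .$$
Replacing $t_i$ by $\ell_i$ changes the indicator by at most $C\delta$ in norm.

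(c) The functions $y^i$ are orthogonal, with $\|y^i\|^2=g_i$. The integral therefore equals $\sum_ib_i^2g_i\|u_i\|^2$, and Proposition 1(a) applies.

(d) By (2), $A^{-1}-B=\rho\,\mathcal H^{-1}(A^{-1})$. The map $\mathcal H^{-1}(X)=\int_0^\infty e^{-rH}Xe^{-rH}dr$ preserves positive semidefiniteness, which gives the first claim. By (8) and symmetry, $(A^{-1}-B)e_i=\rho(G+g_i+\rho)^{-1}A^{-1}e_i$, which gives the second. ∎

We also need stability under perturbations of $(G,z)$. Call a pair $(\widehat G,\widehat z)$, with $\widehat G\succeq0$, *$\varepsilon$-close* if for all $u$
$$|u^\top(\widehat G-G)u|\le\varepsilon\,u^\top Hu,\qquad |u^\top(\widehat z-z)|\le\varepsilon\sqrt{u^\top Hu}.$$
For a matrix $R$, put $q(R)=\mathcal H^{-1}(GR-R^\top G)u_0$. We have $GR=\mathcal H(R)-R(G+\rho)$, and $\mathcal H^{-1}$ commutes with right multiplication by $G$. Hence
$$q(R)=Ru_0-\mathcal H^{-1}(R)z-\mathcal H^{-1}(R^\top)Gu_0. \tag{11}$$

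**Lemma 4.** *Let $(\widehat G,\widehat z)$ be $\varepsilon$-close with $\varepsilon\le1/2$. Define $\widehat\ell_0,\widehat L,\widehat B,\widehat q(\cdot)$ from this pair by the formulas $\ell_0=z^\top(G+\rho)^{-1}z$, (9) and (11). Then*
$$|\widehat\ell_0-\ell_0|+\|\widehat L-L_\rho\|+\|\widehat B-B\|\le C\varepsilon,$$
*and for every matrix $R$,*
$$\|\widehat q(R)\|\le C\|RH^{-1/2}\|_F,\qquad \|\widehat q(R)-q(R)\|\le C\varepsilon\|RH^{-1/2}\|_F .$$

*Proof.* Suppose that positive definite operators satisfy $(1-\varepsilon)P\preceq\widehat P\preceq(1+\varepsilon)P$. Writing $|X|_P^2=\langle X,P^{-1}X\rangle$, we have
$$|\langle X,(\widehat P^{-1}-P^{-1})Y\rangle|\le2\varepsilon|X|_P|Y|_P. \tag{12}$$
This applies to $P=G+\rho$ and to $P=\mathcal H$.

Since $H\preceq G+\rho\preceq2H$ and $\ell_0\le1$, the vectors $H^{-1/2}z$ and $H^{1/2}u_0$ have norm at most $C$. So does $H^{-1/2}Gu_0$, because $Gu_0=z-\rho u_0$ and $\rho I\preceq2H$. By closeness and (12), each of these three vectors changes by at most $C\varepsilon$ when $z,u_0,Gu_0$ are replaced by their hatted versions, with $H$ kept fixed. This handles $\ell_0=z^\top u_0$ and the first term of (11).

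Pair any remaining term of (9) or (11) with a unit vector $a$. The result has the form $\langle ah^\top,\mathcal H^{-1}Y\rangle$, where $h\in\{z,Gu_0\}$ and $Y\in\{bz^\top,zb^\top,R,R^\top\}$. For every $X$ we have $|X|_{\mathcal H}=|X^\top|_{\mathcal H}\le\|XH^{-1/2}\|_F$. Replacing $h$, $Y$ and $\mathcal H$ by their hatted versions one at a time, and using (12), proves the claims. ∎

### A.2 The Lower Bound

**Proof of Theorem 1.** We move the minimizer and the Hessian together, so that their effects on the drift in direction $e_i$ cancel until time $\ell_i$. For $b\in\mathbb R^d$ define the symmetric matrix
$$E_b=\mathcal H^{-1}(bz^\top+zb^\top)=\sum_{i\ge1}b_i(e_iu_i^\top+u_ie_i^\top).$$
Then
$$E_by_t=\sum_ib_if_i(t)e_i+\sum_ib_iy_t^iu_i. \tag{13}$$
Proposition 1(a), Lemma 3 and (9) give
$$\|E_b\|_F\le\|b\|/\sqrt\rho,\qquad \|E_by\|_{L^2[0,\infty)}\le2\|b\|,\qquad \|E_bz\|=\|(L_\rho+B)b\|\le2\|b\|. \tag{14}$$
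Let $r=\delta^{-1/2}$. For $\beta\in[-r,r]^d$, set
$$A_\beta=A+E_\beta,\qquad \mu_\beta=\mu+A_\beta^{-1}\beta .$$
Here $\|\beta\|\le\sqrt{d/\delta}\le\Lambda^{-3}\sqrt\rho$. Thus $\|E_\beta\|_F\le\Lambda^{-3}$ and $A_\beta\succeq(\lambda/2)I\succeq I$.

*The family lies in $\mathcal N$.* Only the condition on the lags remains to be checked. Let $y^\beta$ be the transient of $(A_\beta,\mu_\beta)$ and put $h=y^\beta-y$. Then
$$\dot h=-A_\beta h-E_\beta y,\qquad h_0=-A_\beta^{-1}\beta,\qquad \int_0^\infty h=A_\beta^{-1}(h_0-E_\beta z).$$
By (14) and Young's inequality, both $\|h\|_{L^2[0,\infty)}$ and $\|\int_0^\infty h\|$ are at most $3\|\beta\|$. The pair $(G_\beta,z_\beta)$ of the new instance is therefore $C\Lambda^{-3}$-close. By Lemma 4, $\ell_0$ and $L_\rho$ change by at most $C\Lambda^{-3}$. As in (10), passing from level $\rho$ to each instance's own level $v$ costs at most $C\delta^4$. The total is at most $\delta$, as required.

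*The Fisher information.* With $X_t=\theta_t-\mu$, the drift under $\beta$ is $\beta-AX_t-E_\beta X_t$, which is affine in $\beta$. By Girsanov's theorem, the log-likelihood $\log p_\beta$ is quadratic in $\beta$. Its derivative in direction $b$ is $\int_0^1\langle b-E_bX_t,dW_t\rangle$, where $W$ is the driving Brownian motion under $\beta$. This score is centered, and the information satisfies
$$b^\top\mathcal I(\beta)b=\mathbb E_\beta\int_0^1\|b-E_bX_t\|^2dt .$$
The difference $X-y$ is the sum of $h$, the constant $\mu_\beta-\mu$, and the noise. Hence $\mathbb E_\beta\|X-y\|_{L^2[0,1]}^2\le Cd/\delta\le C\Lambda^{-6}\rho$. Combining this with (13), (14) and Lemma 3(b, c), we obtain
$$\sqrt{b^\top\mathcal I(\beta)b}\le\Big(\sum_ib_i^2(1-\ell_i)\Big)^{1/2}+C\delta\|b\| .$$
By (10) and $I-L\succeq cI$, it follows that $\mathcal I(\beta)\preceq(1+C\delta)(I-L)$.

*The Bayes risk.* Give the coordinates of $\beta$ independent priors with density $r^{-1}\cos^2(\pi t/(2r))$ on $[-r,r]$. Each has Fisher information $\pi^2/r^2=\pi^2\delta$. Let $\Psi$ be the gradient in $\beta$ of the joint log-density of $\beta$ and the path. Then
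$$\mathbb E\,\Psi\Psi^\top=\mathbb E\,\mathcal I(\beta)+\pi^2\delta I\preceq(1+C\delta)(I-L).$$
We may assume that $\widehat m$ has finite Bayes risk. The prior vanishes on the boundary, so integration by parts gives $\mathbb E[(\widehat m-\mu_\beta)\Psi^\top]=D$, where $D$ is the mean Jacobian of $\beta\mapsto\mu_\beta$.

This Jacobian maps $b$ to $A_\beta^{-1}(b-E_bA_\beta^{-1}\beta)$. Thus $\|D-A^{-1}\|\le2\Lambda^{-3}$ and $\|D-A^{-1}\|_F\le2\Lambda^{-2}\sqrt v$. Take $P=A^{-1}(I-L)^{-1}$. Since $v\le\mathcal R\le v/c$,
$$\mathbb E\langle\widehat m-\mu_\beta,P\Psi\rangle=\langle D,P\rangle\ge(1-C\delta)\mathcal R,\qquad \mathbb E\|P\Psi\|^2\le(1+C\delta)\mathcal R .$$
By Cauchy–Schwarz, the Bayes risk is at least $(1-C\delta)\mathcal R$. The supremum over $\mathcal N$ is at least as large. ∎

### A.3 Averaging with Learned Weights

Write the objective (4) as $J(w)=\|w\|^2+\|(M+N)w\|^2$, where
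$$Mw=\rho^{-1/2}(I-e^{-A\Delta})\int wy,\qquad Nw=\rho^{-1/2}\int w(t)(\xi_t-\xi_{t+\Delta})\,dt .$$
The operator $M$ is deterministic, and $\nu:=\|N\|\le2\Xi/\sqrt\rho$. Let $w^*$ minimize $J_0(w)=\|w\|^2+\|Mw\|^2$ subject to $\int w=1$, and put $J_*=J_0(w^*)$. Lemma 1 and $\|I-e^{-A\Delta}\|\le1$ give
$$J_*\le\frac1{1-\Delta-\tau(\rho)}\le\frac1{1-\Delta-\tau_\star}. \tag{15}$$

**Lemma 5.** *On every trajectory, $J(\widehat w-w^*)\le\nu^2J_*$.*

*Proof.* Let $h=\widehat w-w^*$, and use $J$ and $J_0$ also for the associated bilinear forms. Since $\int h=0$, optimality gives $J(\widehat w,h)=J_0(w^*,h)=0$. Therefore
$$J(h)=J_0(w^*,h)-J(w^*,h)=-\langle Nw^*,(M+N)h\rangle-\langle Mw^*,Nh\rangle .$$
The right side is at most
$$\nu\big(\|w^*\|\,\|(M+N)h\|+\|Mw^*\|\,\|h\|\big)\le\nu\sqrt{J_*\,J(h)},$$
which proves the claim. ∎

**Proof of Theorem 2.** Keep $h=\widehat w-w^*$. We have
$$\widetilde\mu-\mu=\int w^*(t)\xi_{t+\Delta}\,dt+\eta,\qquad \eta=\sqrt\rho\,(e^{A\Delta}-I)^{-1}M\widehat w+\int h(t)\xi_{t+\Delta}\,dt. \tag{16}$$
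Since $M\widehat w=Mw^*+(M+N)h-Nh$, Lemma 5 gives $\|M\widehat w\|\le(1+\nu+\nu^2)\sqrt{J_*}$. As $e^{\lambda\Delta}=\Lambda^8$,
$$\|\eta\|\le\sqrt{J_*}\Big(\frac{\sqrt d\,\Lambda^4}{\Lambda^8-1}(1+\nu+\nu^2)+\nu\,\Xi\Big).$$
By (6) and $\lambda\ge2$,
$$\|\nu\|_{\mathbb E}\le\Lambda^{-4},\qquad \|\nu^2\|_{\mathbb E}\le\sqrt3\,\Lambda^{-8},\qquad \|\nu\,\Xi\|_{\mathbb E}\le\tfrac{\sqrt3}2\sqrt d\,\Lambda^{-4}.$$
Using $\Lambda\ge2$, we conclude that
$$\|\eta\|_{\mathbb E}\le2\Lambda^{-4}\sqrt{dJ_*}\le2\Lambda^{-3}\sqrt{vJ_*}. \tag{17}$$
The weights $w^*$ are deterministic, so (6) bounds the root mean square of the first term in (16) by $\sqrt{vJ_*}$. The theorem now follows from (15). ∎

### A.4 The Symmetry Correction

**Proof of Theorem 3.** We identify the leading Gaussian term of $\widetilde\mu$, then that of the correction, and add the two.

*Step 1: the error of $\widetilde\mu$.* Extend $w^*$ by zero to $\mathbb R$, and put
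$$w^\circ=\frac{(1-f_0)\mathbf 1_{[0,1]}}{1-\ell_0},\qquad \bar w=\frac{\mathbf 1_{[\ell_0,1]}}{1-\ell_0},\qquad \zeta=\frac{W_1-W_{\ell_0}}{1-\ell_0}.$$
Lemma 3(a, b) gives $\|w^\circ\|^2\le(1+C\Lambda^{-4})/(1-\ell_0)$. Proposition 1(a) gives
$$\Big|\int w^*f_0\Big|\le\|u_0\|\,\Big\|\int w^*y\Big\|\le2\|u_0\|\sqrt{\rho J_*}\le C\lambda^{-1/2}.$$
Thus $\langle w^*,w^\circ\rangle\ge(1-C\lambda^{-1/2})/(1-\ell_0)$. Together with (15), these bounds yield $\|w^*-w^\circ\|^2\le C\delta^2$. By Lemma 3(b), $\|w^*-\bar w\|\le C\delta$.

Along an eigenvector of $A$ with eigenvalue $a$, the vector $A\int w^*(t)\xi_{t+\Delta}dt$ is the Wiener integral of
$$k_a(r)=\int_0^\infty ae^{-as}w^*(r+s-\Delta)\,ds .$$
A shift by $t$ changes $\bar w$ by at most $C\sqrt{|t|}$ in norm. Hence $\|k_a-\bar w\|\le C\delta+C\sqrt{\Delta+1/\lambda}\le C\delta$.

Let $\beta=A(\mu-\widetilde\mu)$. By (16) and (17), we can write
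$$\beta=-\zeta+\eta_1+\eta_2,\qquad \mathbb E\,\eta_1\eta_1^\top\preceq C\delta^2I,\qquad \|\eta_2\|_{\mathbb E}\le C\Lambda^{-2}\sqrt v. \tag{18}$$
In particular,
$$\|\widetilde\mu-\mu-A^{-1}\zeta\|_{\mathbb E}\le C\delta\sqrt v,\qquad \mathbb E\|\beta\|^2\le Cd. \tag{19}$$

*Step 2: replacing the empirical matrices.* On $[0,1]$ we have $\widehat y=y+\xi+\mu-\widetilde\mu$ and $d\theta=(\beta-A\widehat y)dt+dW$. Therefore $\widehat F=-A\widehat G+\widehat R$, where
$$\widehat R=R+\beta(\widehat z-z)^\top+\int_0^1dW_t\,\xi_t^\top+W_1(\mu-\widetilde\mu)^\top,\qquad R=\beta z^\top+\int_0^1dW_t\,y_t^\top .$$
Both stochastic integrals have adapted integrands. Since $A$ is symmetric, $\widehat G\widehat F-\widehat F^\top\widehat G=\widehat G\widehat R-\widehat R^\top\widehat G$. So the vector $\widehat q$ in (5) equals $\widehat q(\widehat R)$.

Let $\mathcal G$ be the event $\Xi+\|\widetilde\mu-\mu\|\le\sqrt d\,\Lambda^2$. By (6), (19) and Markov's inequality, $\mathbb P(\mathcal G^c)\le C\Lambda^{-4}$. On $\mathcal G$ we have $\|\widehat y-y\|_{L^2[0,1]}\le\Lambda^{-2}\sqrt\rho$. Lemma 3(a) controls the part of $y$ beyond time one, so $(\widehat G,\widehat z)$ is $C\Lambda^{-2}$-close on $\mathcal G$. In particular, $I-\widehat L\succeq(c/2)I$ there.

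By (3), $\operatorname{Tr}(GH^{-1})\le\Lambda\ell_0\le\Lambda$. The Itô isometry, (6), (19) and $H\succeq\rho/2$ then give
$$\mathbb E\|RH^{-1/2}\|_F^2\le Cd\Lambda,\qquad \mathbb E\big[\mathbf 1_{\mathcal G}\|(\widehat R-R)H^{-1/2}\|_F^2\big]\le Cd\Lambda^{-4}.$$
Put $Q=B(I-L_\rho)^{-1}$ and $\widehat\chi=\widehat B(I-\widehat L)^{-1}\widehat q$. By Lemma 3(d), $\|Q\|\le C$ and $\|Q\|_F^2\le Cv$. Lemma 4 and the linearity of $\widehat q(\cdot)$ now imply
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\widehat\chi-Qq(R)\|^2\big]\le Cd\Lambda^{-3}\le Cv/\Lambda. \tag{20}$$

*Step 3: evaluating the correction.* Let $K=G(G+\rho)^{-1}$. By (8) and (11), the $i$th coordinate of $q(R)$ is
$$(\ell_0-\ell_i)\beta_i+\int_0^1(f_0-f_i)\,dW^i-(BK\beta)_i-n_i,\qquad n_i=\int_0^1y_t^i\langle Ku_i,dW_t\rangle .$$
Define
$$q_i^\circ=W^i_{\ell_0}-W^i_{\ell_i}-(\ell_0-\ell_i)\zeta_i,\qquad m_i=\int_0^1\big(f_0-f_i-\mathbf 1_{[\ell_i,\ell_0]}\big)\,dW^i .$$
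Then
$$q(R)-q^\circ=(\ell_0I-L_\rho-BK)(\eta_1+\eta_2)+BK\zeta+m-n .$$
Each of $m$, $n$ and $BK\zeta$ has second moment matrix at most $C\delta^2I$, by parts (b), (c) and (d) of Lemma 3 respectively. With (18) and the bounds on $Q$, this gives
$$\|Q(q(R)-q^\circ)\|_{\mathbb E}\le C\delta\sqrt v. \tag{21}$$

The coordinates of $q^\circ$ are independent centered Gaussians. By Proposition 1(a), their variances are at most $C(\ell_0-\ell_i)\le(C/\lambda)\log(1+g_i/\rho)$. Put $\chi^\circ=A^{-1}(I-L_\rho)^{-1}q^\circ$. By Lemma 3(d),
$$\mathbb E\|Qq^\circ-\chi^\circ\|^2\le\frac C\lambda\sum_i\|A^{-1}e_i\|^2\,\frac{\log(1+g_i/\rho)}{(1+g_i/\rho)^2}\le\frac{Cv}\lambda. \tag{22}$$

*Step 4: conclusion.* The vector $\chi^\circ$ is centered Gaussian with $\mathbb E\|\chi^\circ\|^2\le Cv$. Since $\|\Pi\chi^\circ-\chi^\circ\|\le\|\chi^\circ\|^2/\sqrt d$, we have
$$\mathbb E\|\Pi\chi^\circ-\chi^\circ\|^2\le Cv^2/d\le Cv/\lambda^2 .$$
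On $\mathcal G$ we use that $\Pi$ is $1$-Lipschitz and apply (20)–(22). On $\mathcal G^c$, both $\widehat\mu-\widetilde\mu$ and $\Pi\chi^\circ$ have norm at most $\sqrt d$, so this event contributes at most $Cd\Lambda^{-4}\le Cv\Lambda^{-2}$ to their mean squared distance. Hence $\|\widehat\mu-\widetilde\mu-\chi^\circ\|_{\mathbb E}\le C\delta\sqrt v$.

By (19), $\widehat\mu-\mu$ is therefore within $C\delta\sqrt v$, in $\|\cdot\|_{\mathbb E}$, of
$$A^{-1}\zeta+\chi^\circ=A^{-1}\sum_{i=1}^d\frac{W_1^i-W_{\ell_i}^i}{1-\ell_i}\,e_i .$$
This is a centered Gaussian vector with covariance $A^{-1}(I-L_\rho)^{-1}A^{-1}$. By (10), rescaling the independent summands by factors $1+O(\delta^4)$ produces a vector $Z$ with covariance $A^{-1}(I-L)^{-1}A^{-1}$. Since $\mathbb E\|Z\|^2=\mathcal R\ge v$, the Gaussian approximation and the formula for the risk of $\widehat\mu$ follow.

It remains to bound the minimax risk. Every instance in $\mathcal N$ satisfies $(\lambda/2)I\preceq A'\preceq2\Lambda I$ and $\tau_\star'\le1-c/2$. It also satisfies $\|A'^{-1}A-I\|\le2/\lambda$ and $\|L'-L\|\le\delta$. Since $\mathcal R=\|A^{-1}(I-L)^{-1/2}\|_F^2$, it follows that $\mathcal R'\le(1+C\delta)\mathcal R$.

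Run $\widehat\mu$ with the spectral bounds $\lambda/2$ and $2\Lambda$. By what we have just proved, its risk is at most $(1+C\delta)\mathcal R$ throughout $\mathcal N$. Theorem 1 gives the matching lower bound. ∎
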